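# Target-Only Training with a Batch of Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-of-$K$, Chamfer and minibatch transport losses read only the distances between data points and generated candidates. Zhang et al. motivated mirrored min-of-$K$ training by proving that such a loss cannot be exact when it sees one target. We ask whether a batch of $m$ targets removes this obstruction. In $\mathbb R^d$ it does, and the number of targets needed to identify a density is $\Theta(d)$. If $d>4\min(m,K)$, every loss that is minimized by the data is also minimized by all mirror images of the data. Such a loss cannot learn the mean of a Gaussian, and stop-gradients do not help. Conversely, $d+1$ targets admit a strictly proper loss for densities, and a larger fixed batch admits one for all compactly supported distributions. A second obstruction persists at every batch size. For a proper loss that is smooth in the squared distances, missing a deterministic target by $t$ costs only $O(t^{2^{d+1}})$. This exponent is sharp, and it is attained by the product of the $2^d$ sign conjugates of the squared Fréchet distance.

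## 1. Introduction

Many generative models are trained by comparing samples with data. Min-of-$K$ (MoK) training penalizes the smallest distance from one target to $K$ candidates [1, 2]. Given $m$ targets, such as a minibatch or several annotations of one image, one forms the $m\times K$ matrix of target–candidate distances. Row minima of this matrix give implicit maximum likelihood estimation [3]. Row and column minima give the Chamfer loss, and an optimal matching gives the minibatch transport loss.

These losses are biased in general. For a single target, Zhang et al. [4, Thm. 1] showed that no nontrivial function of the target–candidate distances avoids the bias. Their remedy, mirrored MoK, adds distances between model samples.

However, their argument is specific to one target. Several targets can act as landmarks, so the matrix carries indirect information about how the candidates are arranged. This raises the question we study: *can more targets replace the mirror sample, and how many are needed?*

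We consider all locally bounded measurable functions of the matrix, as well as update rules that are not the gradient of any loss. Our results are as follows.

- **Few targets cannot distinguish the data from their mirror images.** If $d>4\min(m,K)$, unbiased training is also stationary at every reflection of the data density (Theorem 1).
- **Smooth losses are almost flat at every batch size.** A smooth proper loss separates two point masses only at order $2^{d+1}$ in their distance or higher (Theorem 2). This order is attained (Proposition 1).
- **Enough targets do suffice.** Strictly proper losses exist in every dimension (Theorem 3). For densities, the least number of targets lies between $d/4$ and $d+1$.

## 2. Related work

**Bias of target-only losses.** The bias of MoK was analyzed for large $K$ by Thiede and Brahma [5], and for discrete outputs by Bennett [6]. The closest result to ours is the impossibility theorem of [4]. It treats one target and data on equidistant atoms, where the problem reduces to Bernardo's characterization of the logarithmic score [7]. That reduction is unavailable for batches, and Section 3.2 shows that its conclusion fails for them.

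**Minibatch losses and their correction.** Bellemare et al. [8] showed that the sample Wasserstein loss can have the wrong minimizer. The corrections in [9, 10] subtract comparisons among generated samples, as the energy distance does [11]. These works concern particular losses, whereas our lower bounds apply to a whole class. Frongillo et al. [12] characterized sample-based proper losses on finite spaces when the loss may read the samples themselves. Bińkowski et al. [13] proved that the Fréchet distance has no unbiased estimator. We show that the product of its conjugates has one that uses cross distances alone.

**Bipartite rigidity.** Rigidity theory determines when cross distances fix two point sets up to congruence [14, 15, 16]. Our upper bound for densities is a short consequence of this known phenomenon. Our construction for general distributions adapts a mechanism of Connelly and Gortler [15, Thm. 4.4]: two point sets that admit positive weights with equal first and second moments form a universally rigid framework. Failure of rigidity does not by itself give a lower bound, since a loss could be unbiased on average without reconstructing any batch.

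## 3. Analysis of cross-distance training

### 3.1 Preliminaries

**Cross losses.** Let $p$ be the data distribution and $q$ the generated distribution on $\mathbb R^d$. Draw $x_1,\dots,x_m\sim p$ and $y_1,\dots,y_K\sim q$ independently, and form the *cross matrix*
$$D_{ij}=\|x_i-y_j\|^2 .$$
A *cross loss* is a locally bounded Borel function $\ell:\mathbb R^{m\times K}\to\mathbb R$. Its expected value is $L(p,q)=\mathbb E\,\ell(D)$.

The loss is *proper* on a class of distributions if $L(p,q)\ge L(p,p)$ for all $p,q$ in the class. It is *strictly proper* if equality forces $q=p$. Let $\mathcal P_\infty$ be the class of smooth compactly supported densities. Our lower bounds assume properness only on this class.

**Cross rules.** To allow stop-gradients, we also consider updates that backpropagate
$$\sum_{i,j}w_{ij}(D)\,\nabla_\theta D_{ij},$$
where $w$ is Borel and each $|D_{ij}|^{1/2}w_{ij}(D)$ is locally bounded. We call $w$ a *cross rule*. The weights may be negative and need not form a gradient. The growth condition admits unsquared distances.

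Averaging over permutations of rows and columns changes neither the expected loss nor the expected update. In the lower bounds we therefore take $\ell$ invariant and $w$ equivariant under these permutations. The expected update is then $2K\,\mathbb E[(\partial_\theta y_1)^\top v_{p,q}(y_1)]$, where
$$v_{p,q}(y)=\mathbb E\Big[\sum_i w_{i1}(D)\,(y_1-x_i)\;\Big|\;y_1=y\Big].$$
We call $q$ *stationary* for $p$ if $v_{p,q}=0$ holds $q$-almost everywhere. The rule is *exact* if every $p\in\mathcal P_\infty$ is stationary for itself.

### 3.2 Limitations of small batches

Nontrivial proper cross losses exist in every dimension once $m,K\ge4$. For example,
$$\ell(D)=D_{11}(D_{12}-D_{21})\cdot D_{33}(D_{34}-D_{43})$$
has expectation $\big(\mathbb E\,D_{11}(D_{12}-D_{21})\big)^2$. This is zero when $q=p$, and it equals $\operatorname{Var}(\|y_1\|^2)^2$ when $p=\delta_0$. So the theorem of [4] does not extend verbatim to batches.

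This example only tests whether targets and candidates play symmetric roles. It therefore vanishes whenever a reflection exchanges $p$ and $q$. Our first theorem shows that this defect is unavoidable.

A *reflection* is any isometry $\sigma$ of $\mathbb R^d$ with $\sigma^2=\mathrm{id}$, such as the reflection in a hyperplane or through a point. Write $\sigma p$ for the image of $p$.

**Theorem 1 (Mirror images).** *Suppose $d>4\min(m,K)$. Let $\sigma$ be any reflection, and let $p$ be any density for which the expectations below converge absolutely.*

*(a) If a cross loss is proper on $\mathcal P_\infty$, then $L(p,\sigma p)=L(p,p)$.*

*(b) If a cross rule is exact, then $\sigma p$ is stationary for $p$.*

*Proof sketch.* Pool the targets and candidates into $m+K$ points. Exactness gives an identity among functions that each read only the distances across one split of the pool. In high dimension, this identity extends to every array whose cross blocks are separately Euclidean, even if the whole array is not. The array $\|z_i-\sigma z_j\|^2$ has this property, and it describes training at $q=\sigma p$. Appendix A.2 gives the full proof. ∎

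**Corollary 1.** *Suppose $d>4\min(m,K)$ and $\ell$ is proper on $\mathcal P_\infty$ with polynomial growth. Then, for $\Sigma\succ0$, the expected loss $L\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma)\big)$ does not depend on $\mu'$.*

*Proof.* Apply Theorem 1 with $\sigma z=\mu+\mu'-z$. ∎

For $128\times128$ outputs, these statements cover every batch with fewer than $4096$ targets, however many candidates are drawn.

For $m=1$ and $d\ge5$, the proof also shows that every exact rule is zero at almost every cross matrix. In these dimensions, the obstruction of [4] thus holds for smooth data and survives stop-gradients.

### 3.3 Limitations of smooth losses

Large batches escape Theorem 1. The next obstruction does not depend on $m$ or $K$. It appears in the simplest learning problem, where the target and the model are both deterministic.

**Theorem 2 (Flatness at every batch size).** *Let $d,m,K\ge1$ be arbitrary, and let $y\to x$.*

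*(a) If $\ell$ is proper on $\mathcal P_\infty$ and smooth near $D=0$, then*
$$L(\delta_x,\delta_y)-L(\delta_x,\delta_x)=O\big(\|y-x\|^{2^{d+1}}\big).$$

*(b) If $w$ is exact and smooth near $D=0$, then*
$$\|v_{\delta_x,\delta_y}(y)\|=O\big(\|y-x\|^{2^{d+1}-1}\big).$$

*Proof sketch.* Take data uniform on the vertices of a small box. The law of $D$ belongs to a family with $d+1$ parameters, and exactness constrains the update on one hyperplane of parameters. Sign symmetries produce $2^d$ such hyperplanes. No nonzero Taylor term of low degree can satisfy all of these constraints. Appendix A.3 gives the full proof. ∎

In particular, a proper polynomial loss of degree below $2^d$ in $D$ gives all pairs of point masses the same value. Already for $d=3$, the restoring force of a smooth exact rule is $O(\|y-x\|^{15})$.

## 4. Proper cross losses

**Motivation.** The cross matrix determines inner products between target differences and candidate differences:
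$$2\langle x_i-x_{i'},\,y_j-y_{j'}\rangle=D_{ij'}+D_{i'j}-D_{ij}-D_{i'j'}.\tag{1}$$
These give unbiased estimates of the traces of powers of $\Sigma_p\Sigma_q$, where $\Sigma_p$ and $\Sigma_q$ are the covariance matrices.

Put $s=\mathbb E\|x_1-y_1\|^2$, and let $\lambda_1,\dots,\lambda_d\ge0$ be twice the square roots of the eigenvalues of $\Sigma_p\Sigma_q$. Then $s-\sum_c\lambda_c$ is the squared Fréchet distance. It is nonnegative, and it vanishes exactly when $p$ and $q$ have the same mean and covariance [17]. The square roots are the obstacle to estimating it without bias.

**Construction.** We remove them by multiplying over all choices of sign:
$$\Phi(p,q)=\prod_{\tau\in\{\pm1\}^d}\Big(s-\sum_{c=1}^d\tau_c\lambda_c\Big).\tag{2}$$
For $d=1$, this is the expectation of $D_{11}D_{22}-\tfrac14(D_{12}+D_{21}-D_{11}-D_{22})^2$.

**Theoretical guarantee.** The product (2) attains the bound of Theorem 2.

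**Proposition 1 (Sharpness).** *For $m=K=2^d$, there is a homogeneous polynomial cross loss of degree $2^d$ with expectation $\Phi$. For compactly supported $p$ and $q$, we have $\Phi(p,q)\ge0$, with equality exactly when their means and covariances agree. Moreover,*
$$\Phi(\delta_x,\delta_y)=\|y-x\|^{2^{d+1}}.$$

*Proof sketch.* The product is symmetric in $\lambda_1^2,\dots,\lambda_d^2$, so it is a polynomial in quantities that (1) estimates. Appendix A.4 gives the full proof. ∎

To identify the entire distribution, we also use the batch as a set of landmarks.

**Theorem 3 (Strictly proper cross losses).** *Let $d\ge1$.*

*(a) For $m=d+1$ and $K=\binom{d+2}{2}$, some cross loss is strictly proper on all compactly supported densities.*

*(b) For $m=K=\max\{2^d,\ d(d+3)+2\}$, some cross loss is strictly proper on all compactly supported distributions, including atomic ones.*

*Proof sketch.* In (a), the cross matrix almost surely determines the batch up to congruence, so the energy distance can be estimated. In (b), $\Phi$ detects any difference in the first two moments. When these moments agree, the batch can with positive probability be reweighted so that its two sides have equal moments. On that event, the energy distance can be estimated in a suitable norm. Appendix A.5 gives the full proof. ∎

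**Corollary 2 (Number of targets).** *Let $m^*(d)$ be the least $m$ for which, with some $K$, there is a cross loss that is strictly proper on $\mathcal P_\infty$. Then*
$$d/4\le m^*(d)\le d+1 .$$

*Proof.* Combine Theorem 3(a) with Theorem 1(a), choosing a reflection with $\sigma p\ne p$. ∎

## 5. Conclusion

A batch of targets can in principle replace comparisons between model samples, but the number of targets must grow linearly with the dimension. Below $d/4$ targets, unbiased training accepts every mirror image of the data. At any batch size, a smooth unbiased loss is flat to order $2^{d+1}$ on deterministic problems. The energy distance and mirrored MoK fall outside these theorems because they also read distances within a sample. Appendix B describes the scope of the results.

## A. Proofs and derivations

### A.1 Pooling the batch

Let $n=m+K$. For $Z=(z_1,\dots,z_n)$, let $\Delta(Z)\in\mathbb R^{\binom n2}$ be the array of all squared distances, indexed by unordered pairs.

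The letter $S$ always denotes an $m$-element subset of $\{1,\dots,n\}$. Let $E_S$ be the set of pairs with exactly one element in $S$. For an array $A$, let $A_S$ be its block with rows in $S$ and columns in $S^c$. Invariance and equivariance let us index the rows and columns by these labels. Define
$$U(A)=\sum_{S\not\ni n}\ell(A_S),\qquad \omega_i(A)=\sum_{S\ni i,\ S\not\ni n}w_{in}(A_S)\quad(i<n).$$

**Lemma 1.** *If $w$ is exact, then for almost every $Z\in(\mathbb R^d)^n$,*
$$\sum_{i<n}\omega_i(\Delta(Z))\,(z_n-z_i)=0.\tag{3}$$
*If $\ell$ is proper on $\mathcal P_\infty$, then $U(\Delta(Z))$ agrees almost everywhere with a function of $z_1,\dots,z_{n-1}$ alone.*

*Proof.* We use the polarization argument from unbiased estimation [18]. Let $H(Z)$ be the left side of (3). It is locally bounded and symmetric in $z_1,\dots,z_{n-1}$. Integrating these variables against $p$ gives $\binom{n-1}{m}v_{p,p}(z_n)$. Hence
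$$\int H(Z)\,p(z_1)\cdots p(z_{n-1})\,\varphi(z_n)\,dZ=0\tag{4}$$
for every test function $\varphi$ and every $p\in\mathcal P_\infty$ that is positive on its support.

By homogeneity, $p$ need not be normalized. Take $p=\sum_{a=0}^{n-1}t_a\varphi_a$, where $t_a>0$, the $\varphi_a$ are nonnegative test functions, and $\varphi_0>0$ on the support of $\varphi$. Then (4) is a polynomial identity in $t$. Its coefficient of $t_1\cdots t_{n-1}$ shows that $H$ integrates to zero against $\varphi_1\otimes\dots\otimes\varphi_{n-1}\otimes\varphi$. Thus $H=0$ almost everywhere.

For a proper loss, take $\int\varphi=0$. Then $p+h\varphi\in\mathcal P_\infty$ for small $|h|$, so the derivative of $L(p,p+h\varphi)$ vanishes at $h=0$. This is (4) with $U\circ\Delta$ in place of $H$. Polarize as before, and let $\varphi$ range over partial derivatives of test functions. We obtain $\nabla_{z_n}(U\circ\Delta)=0$ in the sense of distributions. ∎

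Where $\ell$ is smooth, this last identity is (3) with $w=\nabla\ell$.

### A.2 Details about Theorem 1

Put $k=\min(m,K)$. Let $\mathcal C$ be the set of all $m\times K$ cross matrices of configurations in Euclidean spaces of any dimension. We use two properties of this set.

- It is convex, because concatenating rescaled coordinates forms convex combinations of squared distances.
- Each of its elements is realized in $\mathbb R^k$. Indeed, the $k$ points on the smaller side span an affine subspace of dimension at most $k-1$. Replace each point on the other side by its projection onto that subspace, with its distance from the subspace as one further coordinate.

Define
$$\widetilde{\mathcal C}=\{A\in\mathbb R^{\binom n2}: A_S\in\mathcal C\text{ for every }S\}.$$
This set is convex and contains every $\Delta(Z)$.

**Lemma 2 (Extension).** *Let $F(A)=\sum_S f_S(A_S)$, where each $f_S$ is smooth on $\mathbb R^{m\times K}$. If $F(\Delta(Z))=0$ for all $Z\in(\mathbb R^{3k})^n$, then $F=0$ on $\widetilde{\mathcal C}$.*

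*Proof.* We first show that $F$ vanishes to infinite order at $k$-dimensional configurations, and then propagate this to $\widetilde{\mathcal C}$.

**Step 1 (All derivatives vanish at $k$-dimensional configurations).** Fix $G\in(\mathbb R^k)^n$. For $Z\in(\mathbb R^{2k})^n$ and $t\ge0$, concatenating $G$ with $\sqrt t\,Z$ gives
$$F(\Delta(G)+t\Delta(Z))=0 .$$
So each homogeneous Taylor term $P$ of $F$ at $\Delta(G)$ satisfies $P(\Delta(Z))=0$.

This is a polynomial identity in the coordinates of $Z$, so it holds for complex coordinates too. Group the coordinates in pairs and factor each sum of two squares over $\mathbb C$. It follows that $P$ vanishes at every array of the form
$$A_{jl}=\sum_{a=1}^k(u^a_j-u^a_l)(b^a_j-b^a_l),\qquad u^a,b^a\in\mathbb C^n.\tag{5}$$

Let $u^a$ be the indicator vector of an index $i$. The $a$-th summand then equals $b^a_i-b^a_l$ on the pair $\{i,l\}$, and it is zero on pairs not containing $i$. It can therefore be any array supported on the pairs containing $i$.

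One side of each split has $k$ elements, so every array supported on $E_S$ has the form (5). Thus every monomial of $P$ whose variables lie in $E_S$ has coefficient zero. By the form of $F$, every monomial of $P$ is of this kind for some $S$. Hence $P=0$.

**Step 2 (Propagation).** For a set $E$ of pairs, write $\partial_E=\prod_{e\in E}\partial/\partial A_e$. We prove that $\partial_EF=0$ on $\widetilde{\mathcal C}$ by downward induction on $|E|$.

If $E$ is contained in no $E_S$, then $\partial_EF$ vanishes identically. Otherwise fix $S$ with $E\subseteq E_S$, and let $A\in\widetilde{\mathcal C}$. Choose $G\in(\mathbb R^k)^n$ with $\Delta(G)_S=A_S$.

The segment from $\Delta(G)$ to $A$ lies in $\widetilde{\mathcal C}$ and changes only coordinates $e\notin E$. For each such $e$, the induction hypothesis gives $\partial_{E\cup\{e\}}F=0$ on the segment. Therefore $\partial_EF(A)=\partial_EF(\Delta(G))$, which is zero by Step 1. The case $E=\varnothing$ is the lemma. ∎

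*Proof of Theorem 1.* Step 1 smooths the loss or rule, at the cost of $k$ dimensions. Step 2 applies Lemma 2. Step 3 evaluates the resulting identities at a mirror image.

**Step 1 (Smoothing).** Choose a smooth probability density $\rho$ on $(\mathbb R^k)^n$ that is invariant under permutations of the points. Take it compactly supported in the open set where every $k+1$ of the points are affinely independent.

On that set, $G\mapsto\Delta(G)_S$ is a submersion. Indeed, moving one point on the larger side varies its $k$ squared distances to the smaller side independently, and it changes no other entry of the block. So for $G\sim\rho$, the block $\Delta(G)_S$ has a smooth compactly supported density $\psi$. This density is the same for all $S$ and is invariant under row and column permutations.

For an exact rule, set
$$w^\varepsilon(B)=\int w(B+\varepsilon B')\,\psi(B')\,dB'.$$
Since $w$ is locally integrable, $w^\varepsilon$ is smooth and tends to $w$ almost everywhere as $\varepsilon\to0$. Its pooled sums are
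$$\omega_i^\varepsilon(A)=\int\omega_i(A+\varepsilon\Delta(G))\,\rho(G)\,dG.$$
Apply (3) to the points $(z_j,\sqrt\varepsilon\,g_j)\in\mathbb R^{d-k}\times\mathbb R^k$. Keep the first $d-k$ components and integrate over $G=(g_1,\dots,g_n)$. This gives
$$\sum_{i<n}\omega^\varepsilon_i(\Delta(Z))\,(z_n-z_i)=0,\qquad Z\in(\mathbb R^{d-k})^n,\tag{6}$$
first almost everywhere and then everywhere by continuity.

For a proper loss, define $\ell^\varepsilon$ by the same integral and put $w^\varepsilon=\nabla\ell^\varepsilon$. By Lemma 1, the pooled sum $U^\varepsilon(\Delta(Z))$ does not depend on $z_n\in\mathbb R^{d-k}$. Differentiating in $z_n$ gives (6) again.

**Step 2 (Scalar identities).** We have $d-k\ge3k+1$. Given $Z\in(\mathbb R^{3k})^n$, move the single point $z_i$ by $h\ne0$ in an unused coordinate. That component of (6) says that $\omega_i^\varepsilon$ vanishes at the perturbed configuration. Letting $h\to0$ gives $\omega_i^\varepsilon(\Delta(Z))=0$. Lemma 2 now yields
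$$\omega_i^\varepsilon=0\quad\text{on }\widetilde{\mathcal C},\qquad i<n.\tag{7}$$

For a loss, let $T^\varepsilon(A)=\sum_S\ell^\varepsilon(A_S)$. Its derivative in $A_{ij}$ is a sum over the splits with $i\in S$, $j\notin S$, plus a sum over those with $j\in S$, $i\notin S$. After relabeling the points, each of these sums is an instance of (7). Hence $T^\varepsilon$ is constant on the convex set $\widetilde{\mathcal C}$.

**Step 3 (Mirror images).** Define
$$\Delta^\sigma(Z)_{ij}=\|z_i-\sigma z_j\|^2\qquad(i\ne j).$$
This is symmetric in $i$ and $j$ because $\sigma$ is an involutive isometry. Its $S$-block is the cross matrix of the targets $(z_i)_{i\in S}$ and the candidates $(\sigma z_j)_{j\notin S}$. Thus $\Delta^\sigma(Z)\in\widetilde{\mathcal C}$.

Since $d\ge k$, the map from configurations to cross matrices is a submersion almost everywhere, so preimages of null sets are null. We may therefore let $\varepsilon\to0$ in the identities of Step 2, for almost every $Z$.

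For a loss, this gives
$$\sum_S\ell(\Delta^\sigma(Z)_S)=\sum_S\ell(\Delta(Z)_S).$$
Taking expectations with $z_1,\dots,z_n\sim p$ proves (a). For a rule, it gives $\omega_i(\Delta^\sigma(Z))=0$. Consequently,
$$\binom{n-1}{m}v_{p,\sigma p}(\sigma z_n)=\mathbb E\Big[\sum_{i<n}\omega_i(\Delta^\sigma(Z))(\sigma z_n-z_i)\;\Big|\;z_n\Big]=0$$
for $p$-almost every $z_n$. This proves (b). ∎

**Remark.** If $m=1$, then $\omega_i^\varepsilon$ consists of a single term and $\mathcal C$ is the whole nonnegative orthant. So (7) gives $w=0$ almost everywhere on that orthant, as claimed in Section 3.2.

### A.3 Details about Theorem 2

*Proof.* In case (a), put $w=\nabla\ell$ near zero. In both cases, Lemma 1 and continuity give (3) for all configurations of sufficiently small diameter. Integrating (3) shows that $v_{p,p}$ vanishes on the support of every $p$ of sufficiently small diameter, including discrete $p$.

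**Step 1 (Data on a box).** Let $\xi_{ic}$ and $\eta_{jc}$ be independent uniform signs, for $i\le m$, $j\le K$ and $c\le d$. For free parameters $(s,\lambda)\in\mathbb R\times\mathbb R^d$ near zero, set
$$B_{ij}=s-\sum_c\lambda_c\,\xi_{ic}\eta_{jc}.$$
Define the smooth map $W=(W_0,W_1,\dots,W_d)$ by
$$W_0(s,\lambda)=\mathbb E\sum_iw_{i1}(B),\qquad W_c(s,\lambda)=\mathbb E\sum_iw_{i1}(B)\,\xi_{ic}\eta_{1c}.$$

Let $p$ be uniform on $\prod_c\{\pm a_c\}$, with small $a_c>0$. When $q=p$, we can write $x_{ic}=a_c\xi_{ic}$ and $y_{jc}=a_c\eta_{jc}$. Then $D=B$ with $\lambda_c=2a_c^2$ and $s=\sum_c\lambda_c$.

Multiply the $c$-th component of $v_{p,p}(y_1)=0$ by $\eta_{1c}/a_c$ and take expectations. This gives $W_c=W_0$ whenever $s=\sum_c\lambda_c$ and all $\lambda_c$ are small and positive.

**Step 2 (Sign symmetry).** Replacing $\eta_{jc}$ by $-\eta_{jc}$ for all $j$ preserves the law of the signs. So negating $\lambda_c$ negates $W_c$ and leaves the other components of $W$ unchanged.

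For $\tau\in\{\pm1\}^d$, let $H_\tau=\{(s,\lambda):s=\tau\cdot\lambda\}$. We obtain
$$W=W_0\cdot(1,\tau)\tag{8}$$
near zero on the relatively open cone in $H_\tau$ where $\tau_c\lambda_c>0$ for all $c$.

Let $W^{(r)}$ be the homogeneous Taylor term of $W$ of degree $r$ at zero. Expanding along rays shows that $W^{(r)}$ satisfies (8) on this cone. Being polynomial, it satisfies (8) on all of $H_\tau$.

**Step 3 (Counting hyperplanes).** For $\tau'\ne\tau$, the vectors $(1,\tau)$ and $(1,\tau')$ are not parallel. Hence $W^{(r)}=0$ on $H_\tau\cap H_{\tau'}$.

Fix $\tau$ and use $\lambda$ as coordinates on $H_\tau$. These intersections are the hyperplanes $(\tau-\tau')\cdot\lambda=0$. There are $2^d-1$ of them, and they are distinct because the vectors $\tau-\tau'$ have distinct supports.

If $r<2^d-1$, it follows that $W^{(r)}$ vanishes on $H_\tau$. It then vanishes on $2^d$ distinct hyperplanes of $\mathbb R^{d+1}$, so it is zero. Taylor's theorem gives
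$$W_0(s,0)=O(|s|^{2^d-1}).$$
Now $v_{\delta_x,\delta_y}(y)=W_0(\|y-x\|^2,0)\,(y-x)$, which proves (b).

For (a), let $J$ be the all-ones matrix. Then $L(\delta_x,\delta_y)=\ell(\|y-x\|^2J)$ and $\frac{d}{ds}\ell(sJ)=K\,W_0(s,0)$. Integrating in $s$ proves (a). ∎

### A.4 Details about Proposition 1

*Proof.* Every factor of (2) is at least $s-\sum_c\lambda_c\ge0$, and one factor equals it. This proves nonnegativity and the description of the zero set. For point masses all $\lambda_c$ vanish, so $\Phi=s^{2^d}=\|y-x\|^{2^{d+1}}$.

The product (2) is symmetric in the $\lambda_c$ and even in each. By Newton's identities, it is a polynomial in $s$ and the power sums
$$t_j=\sum_c\lambda_c^{2j}=4^j\operatorname{tr}\big((\Sigma_p\Sigma_q)^j\big).$$
If $s$ has weight $1$ and $t_j$ has weight $2j$, each monomial has total weight $2^d$.

One entry of $D$ estimates $s$ without bias. To estimate $t_j$, put $u_a=x_{2a-1}-x_{2a}$ and $b_a=y_{2a-1}-y_{2a}$ for $a\le j$, with $u_{j+1}=u_1$. Independence gives
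$$\mathbb E\prod_{a=1}^j\langle u_a,b_a\rangle\langle b_a,u_{a+1}\rangle=\operatorname{tr}\big((2\Sigma_p\cdot2\Sigma_q)^j\big)=t_j .$$
By (1), this estimator is a homogeneous polynomial of degree $2j$ in $D$. It uses $2j$ targets and $2j$ candidates.

Estimate the factors of each monomial on disjoint parts of the batch. This uses $2^d$ targets and $2^d$ candidates and has degree $2^d$. Summing over the monomials gives the required loss. ∎

The gradient of this loss is an exact rule, so both exponents in Theorem 2 are attained.

### A.5 Details about Theorem 3

We use the energy distance
$$\mathcal E(p,q)=\mathbb E\big[\|x-y\|+\|x'-y'\|-\|x-x'\|-\|y-y'\|\big],\tag{9}$$
where $x,x'\sim p$ and $y,y'\sim q$ are independent. For distributions with finite first moments, $\mathcal E(p,q)\ge0$, with equality exactly when $p=q$ [11].

Both losses below are induced by semialgebraic functions of the configuration that depend only on $D$. By the Tarski–Seidenberg theorem they are semialgebraic in $D$, and hence Borel. We extend them by zero to all other matrices. They are locally bounded, because the diameter of the batch is at most $2\max_{ij}\sqrt{D_{ij}}$.

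*Proof of (a).* Call a batch *regular* if its $d+1$ targets are affinely independent and no nonzero polynomial of degree at most two vanishes at all its candidates. These polynomials form a space of dimension $\binom{d+2}{2}=K$. So a batch drawn from densities is almost surely regular.

Suppose a regular batch $(X,Y)$ and another batch $(X',Y')$ in $\mathbb R^d$ have the same cross matrix. By (1),
$$\langle x_i-x_1,y_j-y_1\rangle=\langle x'_i-x'_1,y'_j-y'_1\rangle\quad\text{for all }i,j.$$
The left side is a matrix of rank $d$, so the targets $X'$ are affinely independent. Solving these equations gives $y'_j=Ty_j$ for a single affine map $T$.

For each $i$, the polynomial $\|Ty-x'_i\|^2-\|y-x_i\|^2$ vanishes at every $y_j$, and hence identically. Its quadratic part shows that $T$ is an isometry. Its value at $y=x_i$ shows that $Tx_i=x'_i$.

Thus $D$ determines all distances within a regular batch. Let $\ell(D)$ be the bracket in (9), evaluated at $x_1,x_2,y_1,y_2$. Then $L=\mathcal E$ on densities. ∎

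*Proof of (b).* Put $M=d(d+3)$. Call the first $M$ targets and the first $M$ candidates the *anchors*. Let $x,x',y,y'$ be two further targets and two further candidates. Steps 1 and 2 construct a seminorm that can be read from $D$, and Step 3 proves strict properness.

**Step 1 (Balancing the anchors).** Let $\Pi$ be the set of pairs of probability vectors $(\alpha,\beta)$ for which
$$\hat p=\sum_{i\le M}\alpha_i\delta_{x_i}\qquad\text{and}\qquad\hat q=\sum_{j\le M}\beta_j\delta_{y_j}$$
have equal first and second moments. These conditions are linear, so $\Pi$ is a polytope.

By Proposition 1, the conditions are equivalent to $\Phi(\hat p,\hat q)=0$. The number $\Phi(\hat p,\hat q)$ is the expectation of a cross loss under $\hat p$ and $\hat q$, so it is a function of $\alpha$, $\beta$ and $D$. Hence $D$ determines $\Pi$.

If $\Pi$ is empty, set $\Sigma=0$. Otherwise let $(\alpha,\beta)$ be the average of its vertices, and let $\mu$ and $\Sigma$ be the common mean and covariance of $\hat p$ and $\hat q$. The support of this pair contains the support of every element of $\Pi$.

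**Step 2 (Reading a seminorm from $D$).** We show that $D$ determines the distances among $x,x',y,y'$ in the seminorm $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$. We may assume that $\Pi$ is nonempty, and we place the origin at $\mu$.

For any target $\tilde x$ and candidate $\tilde y$ in the batch,
$$\langle\tilde x,\tilde y\rangle=\sum_{i,j}\alpha_i\beta_j\langle\tilde x-x_i,\ \tilde y-y_j\rangle,$$
which (1) determines. Let $P$ and $Q$ have columns $\sqrt{\alpha_i}\,x_i$ and $\sqrt{\beta_j}\,y_j$, so that $PP^\top=QQ^\top=\Sigma$. Then $D$ determines $C=P^\top Q$ and all vectors $Q^\top\tilde x$ and $P^\top\tilde y$.

The products on one side are therefore known:
$$\tilde x^\top\Sigma\tilde x'=\langle Q^\top\tilde x,Q^\top\tilde x'\rangle,\qquad \tilde y^\top\Sigma\tilde y'=\langle P^\top\tilde y,P^\top\tilde y'\rangle .$$

For the mixed products, note that $C^\top C=Q^\top\Sigma Q$. Hence $PC(C^\top C)^jQ^\top=\Sigma^{2j+2}$ for every $j\ge0$. By polynomial interpolation on the spectra,
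$$PC\,f(C^\top C)\,Q^\top=\Sigma^2f(\Sigma^2)$$
for any function $f$. Take $f(t)=t^{-1/2}$ for $t>0$ and $f(0)=0$. Then
$$\tilde y^\top\Sigma\tilde x=(P^\top\tilde y)^\top C\,f(C^\top C)\,(Q^\top\tilde x),$$
which is also determined by $D$.

**Step 3 (Strict properness).** Let $\ell$ be the loss of Proposition 1 plus the bracket in (9) computed with $\|\cdot\|_\Sigma$. The points $x,x',y,y'$ are independent of the anchors, so
$$L(p,q)=\Phi(p,q)+\mathbb E_{\text{anchors}}\,\mathcal E\big(\Sigma^{1/2}p,\ \Sigma^{1/2}q\big).$$
Both terms are nonnegative and vanish when $q=p$.

Suppose that $q\ne p$ and $\Phi(p,q)=0$. Then $p$ and $q$ share a mean $\mu_0$ and a covariance $\Sigma_0$. Both are supported on $V=\mu_0+\operatorname{range}\Sigma_0$.

We claim that, with positive probability, some weights on the target anchors reproduce $\mu_0$ and $\Sigma_0$ exactly (compare [20]). The map $\phi(z)=(z,zz^\top)$ takes values in a space of dimension $M/2$. Its mean under $p$ lies in the relative interior of the convex hull of $\phi(\operatorname{supp}p)$.

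Steinitz's theorem [19] states that an interior point of the convex hull of a set in $\mathbb R^R$ is interior to the convex hull of at most $2R$ points of that set. Apply it within the affine hull of $\phi(\operatorname{supp}p)$. It gives at most $M$ support points whose images surround the mean. This property survives small perturbations within the support, which proves the claim.

The same argument applies to $q$, and the two sets of anchors are independent. So with positive probability, $\Pi$ contains a pair with moments $(\mu_0,\Sigma_0)$. The anchors in the support of that pair affinely span $V$. By the choice in Step 1, $\operatorname{range}\Sigma=\operatorname{range}\Sigma_0$ on this event.

Thus $\Sigma^{1/2}$ is injective on $V$, and $\mathcal E(\Sigma^{1/2}p,\Sigma^{1/2}q)>0$ with positive probability. Hence $L(p,q)>0=L(p,p)$. ∎

## B. Limitations and future work

Corollary 2 determines the order of $m^*(d)$ but leaves a factor of about four. We also do not know whether the $O(d^2)$ candidates in Theorem 3(a), or the exponential batch in Theorem 3(b), are necessary. The constructions are existence results, and we make no claim about their variance or trainability.

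All results use the Euclidean distance. Theorem 2 assumes smoothness in the squared distances near zero, so it does not cover hard minima or unsquared distances. Theorem 1 covers both.

The lower bounds also rely on the loss reading no distance within either sample. One distance between two targets already removes the obstruction of Theorem 1. For a Gaussian kernel $\kappa$, consider
$$\kappa(x_1-y_1)\,\big[\kappa(x_1-y_2)-2\kappa(x_1-x_2)\big].$$
Its expectation exceeds its value at $q=p$ by $\int(\kappa*q-\kappa*p)^2\,dp$. By analyticity, as in [21], this is positive whenever $p$ has a density and $q\ne p$. When two annotations per input are available, the additional information can therefore come from the targets rather than from a mirror sample. Whether this leads to a practical variant of MoK remains open.
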